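# ONE POLICY, ONE INEQUALITY: A SHORT PROOF THAT WALLTIME CAN BE IGNORED IN RUNTIME-AWARE RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider runtime-aware MDPs (RAMDPs), in which time spent computing actions discounts all later rewards. The main theorem of Anonymous (2027) says that every policy that reads the accumulated walltime is dominated by one that does not. We give a self-contained proof that consists of one construction and one chain of three inequalities. It compares the given policy directly with its replacement, and needs no optimal value function, fixed-point theorem, or history-dependent policies. It covers randomized policies, arbitrary state spaces, and all initial walltimes at once. The same argument applies when some actions cannot be computed quickly. We also show that the original assumption of finitely many actions is necessary, unless the initial walltime is bounded.

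## 1 INTRODUCTION

We ask why an agent that pays for its computation has no use for a clock. In an RAMDP (Anonymous, 2027), the agent observes an environment state $s$ and a walltime $w$, which records the delay accumulated so far. A delay of $w$ multiplies every future reward by $\gamma^w$ and leaves the dynamics unchanged, so it should not affect what the agent does. However, a given policy may behave well in one state only at small walltimes, and in another only at large walltimes. A proof must merge these infinitely many behaviors into one rule that is no worse than any of them.

**Related works.** The result is Theorem 5 of Anonymous (2027). The argument in their §B.2 selects actions by maximizing the policy's Q-function over walltimes, and shows that the maxima are attained. It does not compare the values of the two policies, and for that selection rule the comparison can fail (Example 1).

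The shortest complete proof that we can assemble from earlier work has two stages. First, one bounds an RAMDP policy by a history-dependent policy of the underlying MDP that simulates the clock. Second, one proves that a stationary policy is optimal among all history-dependent ones. The second stage can be done by constructing a fixed point of the Bellman optimality operator and identifying it with the optimal value (Blackwell, 1965; Puterman, 1994, §6.2; see Light, 2023, for a short account). It can also be done by taking the supremum over all policies and analyzing their continuations (Ross, 1983, Ch. II). Citing the second stage would only move the work elsewhere, since the theorem contains a version of it (§3).

Our construction adapts a known idea: act greedily with respect to the pointwise maximum of several value functions. This is parallel rollout (Chang et al., 2004) and, for Q-functions, generalized policy improvement (Barreto et al., 2017, Theorem 1). Thakoor et al. (2022, Theorem 4.2) extend it to families of switching policies that are closed under taking suffixes. The rescaled values of one RAMDP policy at its different walltimes play the role of such a family. Our last step, that a finite gap $D\ge0$ with $D\le\gamma D$ vanishes, is the usual discounting estimate. We borrow these ideas but invoke none of these theorems.

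**Contributions.** After recalling the model (§2), we replace both stages above by a single comparison between two policies (§3). The simulation of the clock, the larger policy class, and the optimality theory all drop out. So does the need for a best walltime to exist. Beyond a geometric-series bound, the proof uses only the one-step equations of the two policies being compared. We then treat constrained runtimes and infinite action sets (§4). The whole proof of the main theorem is §A.1, and it does not depend on §4.

## 2 PROBLEM SETTING (MDPs, RAMDPs, AND WALLTIME-INDEPENDENT POLICIES)

We recall the model and record three immediate consequences of its definition. Proofs of the numbered results are in §A.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $\mathbb N_+^\infty=\{1,2,\dots,\infty\}$, and $x^+=\max(x,0)$, and we set $\gamma^0=1$ and $\gamma^\infty=0$. Rewards, transition kernels, and policies are measurable, which is automatic on countable spaces.

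**Markov decision process (MDP).** The environment has a measurable state space $\mathcal S$, an action set $\mathcal A$, a transition kernel $P$, rewards $r:\mathcal S\times\mathcal A\to[0,1]$, and a discount factor $\gamma\in[0,1)$. As in Anonymous (2027, §B.2), $\mathcal A$ is finite unless we say otherwise. For bounded $f:\mathcal S\to\mathbb R$, let $Pf(s,a):=\mathbb E_{S'\sim P(\cdot|s,a)}[f(S')]$.

**Runtime-aware MDP (RAMDP).** At step $h$, a policy $\pi$ draws an action and a runtime $(A_h,C_h)\sim\pi(\cdot,\cdot\,|\,S_h,W_h)$ from $\mathcal A\times\mathbb N_+^\infty$. Then $S_{h+1}\sim P(\cdot|S_h,A_h)$ and $W_{h+1}=W_h+C_h-1$, and the agent receives $\gamma^{W_{h+1}}r(S_h,A_h)$. Writing $\mathbb E^\pi_{s,w}$ for the expectation when $(S_0,W_0)=(s,w)$, the value is
$$V^\pi(s,w):=\mathbb E^\pi_{s,w}\Big[\sum_{h\ge0}\gamma^{h+W_{h+1}}\,r(S_h,A_h)\Big].$$
Since walltime never decreases,
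$$0\le V^\pi(s,w)\le \gamma^w/(1-\gamma). \tag{1}$$
In particular, behavior at infinite walltime is irrelevant. Splitting off the first term of the sum gives
$$V^\pi(s,w)=\mathbb E^\pi_{s,w}\big[\gamma^{W_1}r(s,A_0)+\gamma V^\pi(S_1,W_1)\big]. \tag{2}$$

**Walltime-independent policies** are those for which $\pi(\cdot,\cdot\,|\,s,w)$ does not depend on $w$. For example, let $\pi'$ follow an MDP policy $\sigma$ with runtime one, and let $v:=V^{\pi'}(\cdot,0)$. The walltime then stays constant, so the definition of the value and (2) give
$$V^{\pi'}(s,w)=\gamma^w v(s),\qquad v(s)=\mathbb E_{a\sim\sigma(s)}\big[r(s,a)+\gamma Pv(s,a)\big]. \tag{3}$$

## 3 WHY CAN WALLTIME BE IGNORED?

A natural way to remove the clock, used by Anonymous (2027, §B.2), is to play a pair $(a,c)$ that maximizes $\max_w Q^\pi((s,w),(a,c))$. Here $Q^\pi((s,w),(a,c))$ is the value of playing $(a,c)$ at $(s,w)$ and following $\pi$ afterwards. This rule undervalues good behavior that $\pi$ shows only at large walltimes.

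**Example 1. Values at different walltimes must be rescaled before they are compared.**

Let $\gamma=1/2$, $\mathcal S=\{x,y,z\}$, and $\mathcal A=\{0,1\}$, where $z$ is absorbing and pays nothing. In $x$, action $0$ pays $1/3$ and leads to $z$, while action $1$ pays nothing and leads to $y$. In $y$, action $a$ pays $a$ and leads to $z$. Let $\pi$ have runtime one and play action $1$, except in state $y$ at walltime $0$, where it plays action $0$. With $k=w+c-1$,
$$Q^\pi((x,w),(0,c))=\gamma^k/3,\qquad Q^\pi((x,w),(1,c))=\gamma^{k+1}\,\mathbb I(k\ge1).$$
The respective maxima are $1/3$ and $1/4$, so the rule selects $(a,c)=(0,1)$ in $x$. Starting from $x$ at walltime $1$, it earns $1/6$, whereas $\pi$ earns $1/4$.

**Rescaling first.** We therefore divide out the discount already incurred, and only then maximize:
$$u(s):=\sup_{w:\,\gamma^w>0}\frac{V^\pi(s,w)}{\gamma^{w}},\qquad q:=r+\gamma Pu,\qquad \sigma(s)\in\arg\max_{a\in\mathcal A}q(s,a). \tag{4}$$
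Ties are broken by a fixed order on $\mathcal A$. The supremum need not be attained. It ranges over a countable set, so $u$, $q$, and $\sigma$ are measurable. In Example 1 we get $u(y)=1$ and $q(x,1)=1/2>1/3=q(x,0)$, so $\sigma$ makes the right choice.

**Theorem 2** (Walltime can be ignored; Anonymous, 2027, Theorem 5)**.** Every policy $\pi$ admits a walltime-independent policy $\pi'$ with $V^\pi(s,w)\le V^{\pi'}(s,w)$ for all $s$ and $w$. One such policy is $\pi'(s)=(\sigma(s),1)$, with $\sigma$ given by (4).

The proof shows that if $u$ exceeds the value of $\sigma$ by at most $D\ge0$ everywhere, then it exceeds it by at most $\gamma D$ everywhere.

To see why we avoid citing the classical theory, take a finite MDP with $\gamma>0$ and list its deterministic stationary policies as $\sigma_0,\dots,\sigma_n$. Applying Theorem 2 to $\pi(s,w)=(\sigma_{\min(w,n)}(s),1)$ shows that one of them is the best in all states simultaneously. This basic fact of dynamic programming is thus a special case of what we have to prove.

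## 4 CONSTRAINED RUNTIMES AND INFINITE ACTION SETS

**Constrained runtimes.** Like the original statement, Theorem 2 allows $\pi'$ to use any runtime. The argument does not depend on this freedom. Suppose that only the pairs in a nonempty set $\mathcal K(s)\subseteq\mathcal A\times\mathbb N_+^\infty$ are feasible in state $s$, where each set $\{s:(a,c)\in\mathcal K(s)\}$ is measurable.

**Proposition 3** (Feasibility is preserved)**.** If $\pi$ uses only feasible pairs, then some deterministic walltime-independent policy $\pi'$ uses only feasible pairs and satisfies $V^\pi\le V^{\pi'}$.

For instance, $\mathcal K(s)$ can be the set of pairs that $\pi$ outputs in $s$ with positive probability at some walltime. Then $\pi'$ never has to compute an action faster than $\pi$ can.

**Infinite action sets.** The finiteness of $\mathcal A$ cannot simply be dropped from Theorem 2.

**Example 4. With infinitely many actions, no walltime-independent policy need dominate.**

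Take $\gamma>0$, a single state $s$, $\mathcal A=\mathbb N$, and $r(s,a)=1-2^{-a}$. The policy $\pi(s,w)=(w,1)$ has value $\gamma^w(1-2^{-w})/(1-\gamma)$. Under any walltime-independent $\pi'$, even a randomized one, $\rho:=\mathbb E[r(s,A_h)]$ is less than $1$ and depends on neither $h$ nor $w$. Hence $V^{\pi'}(s,w)\le\gamma^w\rho/(1-\gamma)<V^\pi(s,w)$ for all large finite $w$.

This failure requires unbounded initial walltimes. In particular, it cannot occur for episodes that start at walltime zero.

**Proposition 5** (Arbitrary action sets)**.** Let $\mathcal A$ be any measurable space and let $N\in\mathbb N$. Every policy $\pi$ admits a walltime-independent policy $\pi'$ with $V^\pi(s,w)\le V^{\pi'}(s,w)$ for all $s$ and all $w\le N$.

## 5 CONCLUSIONS

The values of a walltime-dependent policy already determine a walltime-independent replacement: rescale them, take their supremum, and act greedily (§3). One chain of inequalities verifies the replacement, and small changes to it handle constrained runtimes and infinite action sets (§4).

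**Limitations and future work.** The simplification comes from removing steps, and the technique that remains is policy improvement. Like the original theorem, our results assume nonnegative rewards. They also do not place $\pi'$ in a prescribed parametric class, since shared parameters couple the choices made in different states. It would be useful to know which such classes are closed under the construction in Proposition 3.

## AI USE STATEMENT

This note, including its proofs, was written by an AI model.

## REPRODUCIBILITY STATEMENT

All proofs are given in full in §A, and both examples can be checked by hand.

## A DETAILED PROOFS

### A.1 Proof of Theorem 2

**Theorem 2** (Walltime can be ignored)**.** Every policy $\pi$ admits a walltime-independent policy $\pi'$ with $V^\pi(s,w)\le V^{\pi'}(s,w)$ for all $s$ and $w$. One such policy is $\pi'(s)=(\sigma(s),1)$, with $\sigma$ given by (4).

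*Proof.* By (1) and (4), $u(s)$ is the least number such that $V^\pi(s,w)\le\gamma^wu(s)$ for all $w$, and $0\le u\le1/(1-\gamma)$. Let $v:=V^{\pi'}(\cdot,0)$ and $D:=\sup_s\,(u(s)-v(s))^+<\infty$. Recall that $q=r+\gamma Pu$. For all $s$ and $w$,
$$
\begin{aligned}
V^\pi(s,w)&\le \mathbb E^\pi_{s,w}\big[\gamma^{W_1}q(s,A_0)\big] &&\text{by (2) and } V^\pi(S_1,W_1)\le\gamma^{W_1}u(S_1),\\
&\le\gamma^w\,q(s,\sigma(s)) &&\text{since } W_1\ge w \text{ and } 0\le q(s,A_0)\le q(s,\sigma(s)),\\
&\le\gamma^w\,\big(v(s)+\gamma D\big) &&\text{by } u\le v+D \text{ and (3)}.
\end{aligned}
$$
By the minimality of $u$, we get $u\le v+\gamma D$. Hence $D\le\gamma D$, so $D=0$. The chain now reads $V^\pi(s,w)\le\gamma^wv(s)=V^{\pi'}(s,w)$. □

### A.2 Proof of Proposition 3

**Proposition 3** (Feasibility is preserved)**.** If $\pi$ uses only feasible pairs, then some deterministic walltime-independent policy $\pi'$ uses only feasible pairs and satisfies $V^\pi\le V^{\pi'}$.

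*Proof.* Keep $u$ and $q$ from (4), and let $\pi'(s)=(a_s,c_s)$ maximize $\gamma^{c-1}q(s,a)$ over $\mathcal K(s)$. Since $q\ge0$, it suffices to pair each feasible action with its least feasible runtime. This leaves finitely many candidates, and taking the first maximizer gives a measurable policy.

Define $v$ and $D$ as in §A.1. Under $\pi'$, the law of $(S_h,A_h,C_h)_{h\ge0}$ does not depend on the initial walltime $w$, which only multiplies each reward by $\gamma^w$. Thus $V^{\pi'}(s,w)=\gamma^wv(s)$, and (2) gives $v(s)=\gamma^{c_s-1}(r+\gamma Pv)(s,a_s)$. The first inequality of §A.1 is unchanged, and the chain becomes
$$V^\pi(s,w)\le\gamma^w\,\mathbb E^\pi_{s,w}\big[\gamma^{C_0-1}q(s,A_0)\big]\le\gamma^w\gamma^{c_s-1}q(s,a_s)\le\gamma^w\big(v(s)+\gamma^{c_s}D\big).$$
Since $\gamma^{c_s}\le\gamma$, we again get $D\le\gamma D$. Therefore $D=0$ and $V^\pi\le V^{\pi'}$. □

### A.3 Proof of Proposition 5

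**Proposition 5** (Arbitrary action sets)**.** Let $\mathcal A$ be any measurable space and let $N\in\mathbb N$. Every policy $\pi$ admits a walltime-independent policy $\pi'$ with $V^\pi(s,w)\le V^{\pi'}(s,w)$ for all $s$ and all $w\le N$.

*Proof.* If $\gamma=0$, only the first decision at walltime zero earns anything, so $\pi'(\cdot,\cdot\,|\,s):=\pi(\cdot,\cdot\,|\,s,0)$ works. Otherwise, we cap the rescaling. Let $b(w):=\gamma^{\min(w,N)}$ and redefine
$$u(s):=\max_{w\in\mathbb N}\frac{V^\pi(s,w)}{b(w)}.$$
By (1), these ratios lie in $[0,1/(1-\gamma)]$ and tend to zero as $w\to\infty$, so the maximum exists. Let $w_s$ be the least maximizer, which is measurable in $s$. In state $s$, let $\pi'$ draw its action from the action marginal of $\pi(\cdot,\cdot\,|\,s,w_s)$ and use runtime one. (Copying the best behavior in each state is the policy-switching idea of Chang et al., 2004.) Define $v$ and $D$ as in §A.1.

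Starting from $(s,w_s)$, we have $\gamma^{W_1}\le b(W_1)\le b(w_s)$ and $V^\pi(S_1,W_1)\le b(W_1)u(S_1)\le b(w_s)u(S_1)$. By (2) and then (3),
$$u(s)=\frac{V^\pi(s,w_s)}{b(w_s)}\le\mathbb E^\pi_{s,w_s}\big[r(s,A_0)+\gamma u(S_1)\big]\le v(s)+\gamma D.$$
Hence $D\le\gamma D$, so $u\le v$. For $w\le N$, this gives $V^\pi(s,w)\le\gamma^wu(s)\le\gamma^wv(s)=V^{\pi'}(s,w)$. □
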